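# A multi-inertial forward-backward-forward method for nonmonotone variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-backward-forward method with $b$ inertial terms for $0\in(\mathcal F+\mathcal G)u$ in a real Hilbert space, where $\mathcal F$ is $L$-Lipschitz continuous and $\mathcal G$ is maximal monotone. Inkrong and Cholamjiak proved weak convergence for monotone $\mathcal F$ and nonnegative summable inertial coefficients. We remove these restrictions. With explicit signed coefficients, the method converges weakly whenever $\mathcal F+\mathcal G$ has a zero and is $\rho$-cohypomonotone with $0\le\rho L\le 1-C/b$. The constant $C$ depends only on the stepsize factor and the constant relaxation parameter. The stepsize is either a fixed fraction of $1/L$, or self-adaptive with a suitable initial value and two additional difference quotients. If there is only a weak Minty solution, the residuals are still square summable. The order $1/b$ is sharp: if $\rho L\ge 1-1/(100(b+1))$, every choice of constant parameters with stepsize below $1/L$ diverges on some linear problem in the plane. With one inertial term, or with nonnegative coefficients, this already happens at $\rho L=1/2$.

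2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15.

*Key words and phrases.* Forward-backward-forward algorithm, multi-inertial extrapolation, cohypomonotone operator, weak Minty condition, weak convergence.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The operator $\mathcal F:\mathcal H\to\mathcal H$ is $L$-Lipschitz continuous, and $\mathcal G:\mathcal H\to2^{\mathcal H}$ is maximal monotone. For $\lambda>0$, the resolvent $\mathcal J^{\mathcal G}_\lambda=(I+\lambda\mathcal G)^{-1}$ is then a nonexpansive map defined on all of $\mathcal H$ [3]. The variational inclusion problem asks for $u\in\mathcal H$ with

$$0\in(\mathcal F+\mathcal G)u. \tag{1.1}$$

Its solution set is denoted by $\Omega$. We do not assume that $\mathcal F$ is monotone.

Let $\rho\ge0$. The operator $\mathcal F+\mathcal G$ is *$\rho$-cohypomonotone* [5] if

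$$\langle a-a',w-w'\rangle\ge-\rho\|a-a'\|^2\quad\text{for all }(w,a),(w',a')\in\operatorname{Graph}(\mathcal F+\mathcal G).$$

For $\rho=0$ this is monotonicity. The set of *weak Minty solutions* [6] is

$$\Omega_\rho=\{z\in\Omega:\ \langle a,w-z\rangle\ge-\rho\|a\|^2\text{ for all }(w,a)\in\operatorname{Graph}(\mathcal F+\mathcal G)\}.$$

Cohypomonotonicity implies $\Omega_\rho=\Omega$. We call $\mathcal F+\mathcal G$ *demiclosed at zero* if $a_k\in(\mathcal F+\mathcal G)w_k$, $a_k\to0$ and $w_k\rightharpoonup w$ imply $w\in\Omega$.

For monotone $\mathcal F$, a standard way to solve (1.1) is Tseng's forward-backward-forward (FBF) method [18],

$$w_k=\mathcal J^{\mathcal G}_{\lambda}(u_k-\lambda\mathcal Fu_k),\qquad u_{k+1}=w_k+\lambda(\mathcal Fu_k-\mathcal Fw_k),$$

with $\lambda=\mu/L$ and $\mu\in(0,1)$. Boţ, Sedlmayer and Vuong [4] studied it with one inertial term, relaxation and adaptive stepsizes. For nondecreasing inertial coefficients with limit $\theta\in[0,1)$ and relaxation parameters with limit $\beta$, they obtained weak convergence when

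$$0<\beta<\frac{2(1-\theta)^2}{(1+\mu)(2\theta^2-\theta+1)}. \tag{1.2}$$

Several inertial terms were used for fixed point iterations by Dong et al. [7], under a summability condition. Inkrong and Cholamjiak [11, Theorem 2.2] proved weak convergence of a self-adaptive FBF method with $b$ inertial terms. They assume that $\mathcal F$ is monotone, that the relaxation parameters stay in a compact subset of $(0,1)$, and that the inertial coefficients are nonnegative and summable. The extrapolation is then a summable perturbation, and the class of problems covered does not depend on $b$.

Without monotonicity, the relevant quantity is $\rho L$. Pethick et al. [16] showed that relaxed FBF handles weak Minty problems with $\rho L<1/2$. For $\mathcal G=0$, Fan, Li and Chen [8] reached about $0.63$ by taking several exploration steps per iteration. Alacaoglu, Kim and Wright [1] obtained the range $\rho L<1$, and Pethick, Mavrothalassitis and Cevher [17] removed a logarithmic factor from the complexity on that range. The last two works approximate the resolvent of $\mathcal F+\mathcal G$ by inner iterations.

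In this paper we show that multi-inertial extrapolation alone reaches every $\rho L<1$, and we determine the order of the number of terms required. Each iteration still uses one resolvent of $\mathcal G$ and two evaluations of $\mathcal F$. There is no inner loop and no line search.

- Theorem 2.6(A) gives explicit coefficients that cover $\rho L\le1-C/b$, for constant relaxation and suitable constant or self-adaptive stepsizes.
- Theorem 2.6(B) contains the convergence theorem of [11] and removes its summability assumption on the inertial coefficients.
- Theorem 3.1 shows that, for constant parameters, the gap of order $1/b$ cannot be avoided. It also shows that reaching $\rho L=1/2$ requires at least two inertial terms and a negative coefficient.

The convergence proof follows the frequency-domain approach of integral quadratic constraints [9, 12, 14]. Constraints between consecutive iterates were used for games in [19], and negative momentum for games was studied in [10]. The weights that handle variable coefficients are a multi-step version of those of Attouch and Cabot [2].

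We close this section with four standard facts.

**Lemma 1.1** ([3]). *If $a_k,\varepsilon_k\ge0$, $a_{k+1}\le a_k+\varepsilon_k$ and $\sum_k\varepsilon_k<\infty$, then $\{a_k\}$ converges.*

**Lemma 1.2** ([15]). *Let $\emptyset\ne\Omega\subset\mathcal H$. If $\lim_k\|u_k-z\|$ exists for all $z\in\Omega$, and all weak sequential cluster points of $\{u_k\}$ lie in $\Omega$, then $\{u_k\}$ converges weakly to a point of $\Omega$.*

**Lemma 1.3** (Bernstein). *If a polynomial $R$ of degree at most $n$ satisfies $|R|\le M$ on a closed disc of radius $r$, then $|R|\le M(1+\delta/r)^n$ at distance $\delta$ from that disc.*

This is the maximum principle for $R(\zeta)/(\zeta-\zeta_c)^n$ outside the disc, where $\zeta_c$ is the centre.

**Lemma 1.4.** *The operator $\mathcal F+\mathcal G$ is demiclosed at zero if $\dim\mathcal H<\infty$, or if it is $\rho$-cohypomonotone with $\rho L<1$.*

*Proof.* The first case holds because the graph is closed. In the second, let $a_k\in(\mathcal F+\mathcal G)w_k$, $a_k\to0$ and $w_k\rightharpoonup w$. Take $\gamma\in(\rho,1/L)$. The contraction $x\mapsto\mathcal J^{\mathcal G}_\gamma(w-\gamma\mathcal Fx)$ has a fixed point $x$, and $a=(w-x)/\gamma\in(\mathcal F+\mathcal G)x$. Passing to the limit in $\langle a-a_k,x-w_k\rangle\ge-\rho\|a-a_k\|^2$ gives $-\gamma\|a\|^2\ge-\rho\|a\|^2$. Hence $a=0$ and $w=x\in\Omega$. □

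## 2. Algorithm and convergence analysis

The following scheme is that of [11], with coefficients of either sign and an optional extension of the stepsize rule. We omit the stopping test $w_k=u_k$.

**Algorithm 2.1.** *Take $b\in\mathbb N$, $\mu\in(0,1)$, $\lambda_1>0$ and $y_{1-b},\dots,y_0,u_1\in\mathcal H$. Choose real numbers $\theta_{s,k}$ for $1\le s\le b$, numbers $\beta_k>0$, and numbers $d_k\ge0$ with $\sum_kd_k<\infty$. For $k\ge1$, perform these steps.*

**Step 1.** *Set*
$$w_k=\mathcal J^{\mathcal G}_{\lambda_k}(u_k-\lambda_k\mathcal Fu_k).$$

**Step 2.** *Set*
$$y_k=(1-\beta_k)u_k+\beta_k\big(w_k+\lambda_k(\mathcal Fu_k-\mathcal Fw_k)\big),$$
$$\lambda_{k+1}=\min\Big\{\lambda_k+d_k,\ \min_{(x,x')\in\mathcal P_k}\frac{\mu\|x-x'\|}{\|\mathcal Fx-\mathcal Fx'\|}\Big\},$$
*where a quotient with zero denominator is $+\infty$.*

**Step 3.** *Set*
$$u_{k+1}=y_k+\sum_{s=1}^b\theta_{s,k}(y_{k-s+1}-y_{k-s}).$$

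The *basic rule*, used in [11, 13], takes $\mathcal P_k=\{(u_k,w_k)\}$. The *extended rule* adds the pairs $(u_k,u_{k-1})$ and $(w_k,w_{k-1})$ for $k\ge2$. It requires no further evaluation of $\mathcal F$. If $\lambda_1=\mu/L$ and $d_k=0$, both rules give the constant stepsize $\mu/L$.

**Lemma 2.1** (cf. [13]). *The stepsizes converge to some $\lambda\ge\lambda_*:=\min\{\lambda_1,\mu/L\}$. Moreover, $\mu_k:=\mu\lambda_k/\lambda_{k+1}\to\mu$, and*
$$\lambda_k\|\mathcal Fx-\mathcal Fx'\|\le\mu_k\|x-x'\|\quad\text{for }(x,x')\in\mathcal P_k.$$

*Proof.* We have $\min\{\lambda_k,\mu/L\}\le\lambda_{k+1}\le\lambda_k+d_k$, so Lemma 1.1 applies. The last inequality follows from the definition of $\lambda_{k+1}$. □

We write
$$r_k=u_k-w_k-\lambda_k(\mathcal Fu_k-\mathcal Fw_k),\qquad g_k=u_k-y_k=\beta_kr_k,\qquad v_k=y_k-y_{k-1}.$$
Step 1 and Lemma 2.1 give
$$r_k/\lambda_k\in(\mathcal F+\mathcal G)w_k,\qquad (1-\mu_k)\|u_k-w_k\|\le\|r_k\|. \tag{2.1}$$

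Our analysis rests on two inequalities. The first is of the type used in [16]. The second compares consecutive iterations, and its precise constant is what leads to the range $\rho L<1$.

**Lemma 2.2.** (i) *If $z\in\Omega_\rho$, then for all large $k$,*
$$\langle g_k,u_k-z\rangle+\kappa_k\|g_k\|^2\ge0,\qquad\kappa_k:=\frac1{\beta_k}\Big(\frac\rho{\lambda_k}-\frac1{1+\mu_k}\Big). \tag{2.2}$$

(ii) *Suppose that the extended rule is used and $\beta_k=\beta\in(0,1]$. Put $\ell=1+\beta\mu(1+\mu)$. Then, as $k\to\infty$,*
$$\|v_k\|^2\le\ell^2\|u_k-u_{k-1}\|^2+o(1)\big(\|u_k-u_{k-1}\|^2+\|g_{k-1}\|^2\big). \tag{2.3}$$

*Proof.* (i) Let $x=u_k-w_k$ and $f=\lambda_k(\mathcal Fu_k-\mathcal Fw_k)$. Once $\mu_k\le1$,
$$
\begin{aligned}
(1+\mu_k)\langle r_k,x\rangle-\|r_k\|^2&=\mu_k\|x\|^2+(1-\mu_k)\langle x,f\rangle-\|f\|^2\\
&\ge(\mu_k\|x\|-\|f\|)(\|x\|+\|f\|)\ge0.
\end{aligned}
$$
By (2.1), also $\langle r_k,w_k-z\rangle\ge-(\rho/\lambda_k)\|r_k\|^2$. These two estimates give (2.2).

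(ii) Let $n_k=(u_k-w_k)/\lambda_k-\mathcal Fu_k\in\mathcal Gw_k$. Fix $k\ge2$, and put $m=\mu_k$, $\alpha=m(1+m)$,
$$w=w_k-w_{k-1},\qquad n=\lambda_k(n_k-n_{k-1}),$$
$$f=\lambda_k(\mathcal Fu_k-\mathcal Fu_{k-1}),\qquad h=\lambda_k(\mathcal Fw_k-\mathcal Fw_{k-1}).$$
Set $x=w+n+f$ and $e=n+h+\alpha x$. Expanding the squares verifies the identity
$$
\begin{aligned}
2\langle e,x\rangle={}&2\langle n,w\rangle+m^2\|x\|^2-\|f\|^2+\frac{m^2\|w\|^2-\|h\|^2}{\alpha}\\
&+\|n\|^2+\frac{\|e-n\|^2}{\alpha}+\frac{\|(1+m)x-w\|^2}{1+m}.
\end{aligned}
$$
Here $\langle n,w\rangle\ge0$, $\|h\|\le m\|w\|$, and $\|n\|^2+\|e-n\|^2/\alpha\ge\|e\|^2/(1+\alpha)$. Therefore
$$2\langle e,x\rangle\ge\frac{\|e\|^2}{1+\alpha}+m^2\|x\|^2-\|f\|^2.$$
Let $\ell_k=1+\beta\alpha$. Since $\beta(1+\alpha)\le\ell_k$, we obtain
$$\|x-\beta(n+h)\|^2=\|\ell_kx-\beta e\|^2\le\ell_k^2\|x\|^2+\beta\ell_k\big(\|f\|^2-m^2\|x\|^2\big). \tag{2.4}$$
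With $\varepsilon_k=1-\lambda_k/\lambda_{k-1}\to0$, the definitions give
$$x=u_k-u_{k-1}+\varepsilon_k(u_{k-1}-w_{k-1}),\qquad n+h=r_k-r_{k-1}+\varepsilon_kr_{k-1}.$$
By (2.1), the vectors $x$ and $x-\beta(n+h)$ differ from $u_k-u_{k-1}$ and $v_k$, respectively, by vectors of norm $o(1)\|g_{k-1}\|$. Since $\|f\|\le m\|u_k-u_{k-1}\|$ and $\ell_k\to\ell$, (2.4) implies (2.3). □

When $\theta_{s,k}\to\theta_s$ for each $s$, we define
$$D(\zeta)=1-\sum_{s=1}^b\theta_s\zeta^s,\qquad P(\zeta)=(1-\zeta)D(\zeta),\qquad Q(\zeta)=1-P(\zeta). \tag{2.5}$$
The next lemma reduces convergence to an inequality for these polynomials. It needs no rate of convergence of the coefficients.

**Lemma 2.3.** *Let $z\in\Omega_\rho$, $\theta_{s,k}\to\theta_s$ and $0<\inf\beta_k\le\sup\beta_k<\infty$. Suppose that $D$ has no zero in $|\zeta|\le1$. Suppose also that there are $\kappa>\limsup\kappa_k$, $W\ge0$ and $c>0$ such that*
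$$\Phi(\zeta):=(1+\kappa)|P|^2-\operatorname{Re}P+W|1-\zeta|^2\big(\ell^2|Q|^2-1\big)\le-c|1-\zeta|^2 \tag{2.6}$$
*for $|\zeta|\le1$. If $W>0$, assume the hypotheses of Lemma 2.2(ii). If $W=0$, the term containing $\ell$ is omitted. Then $\sum_k\|g_k\|^2<\infty$ and $\lim_k\|u_k-z\|$ exists.*

*Proof.* By translation, assume $z=0$. Put
$$V_k^2=\sum_{s=0}^{b+1}\|v_{k-s}\|^2,\qquad\hat u_k=y_{k-1}+\sum_{s=1}^b\theta_sv_{k-s},\qquad\hat g_k=\hat u_k-y_k.$$
By Step 3 of the algorithm, $g_k=-v_k+\sum_s\theta_{s,k-1}v_{k-s}$. Thus $g_k$, $g_{k-1}$ and $u_k-u_{k-1}$ have norm $O(V_k)$, while $u_k-\hat u_k$ and $u_{k-1}-\hat u_{k-1}$ have norm $o(1)V_k$.

*Part 1: removing the variation of the coefficients.* We first find numbers $t_k\to1$ such that, for large $k$,
$$t_k-\sum_{s=1}^b\theta_{s,k+s-1}t_{k+s}=D(1). \tag{2.7}$$
Let $Z$ be the left shift on the space of null sequences indexed by $k\ge k_0$, with the supremum norm. The Taylor coefficients of $1/D$ are absolutely summable. Hence $D(Z)$ has a bounded inverse, with a bound independent of $k_0$. As an equation for $(t_k-1)_k$, (2.7) has the null sequence $\big(\sum_s(\theta_{s,k+s-1}-\theta_s)\big)_k$ as its right-hand side. Its operator differs from $D(Z)$ by an operator whose norm tends to $0$ as $k_0\to\infty$. It is therefore solvable for large $k_0$.

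Now $t_kg_k-\hat g_k=\sum_{s=0}^bc_{s,k}v_{k-s}$, where $c_{0,k}=1-t_k$ and $c_{s,k}=t_k\theta_{s,k-1}-\theta_s$ for $s\ge1$. These coefficients tend to $0$, and (2.7) says that $\sum_{s=0}^bc_{s,k+s}=0$. Consequently,
$$t_kg_k=\hat g_k+m_k-m_{k+1},\qquad m_k:=\sum_{i=1}^b\Big(\sum_{s=i}^bc_{s,k-i+s}\Big)v_{k-i}, \tag{2.8}$$
and $\|m_k\|+\|m_{k+1}\|=o(1)V_k$.

Define $e_k=\langle m_k,y_{k-1}\rangle$ and
$$S_k=\langle\hat g_k,y_k\rangle+(1+\kappa)\|\hat g_k\|^2+W\big(\ell^2\|\hat u_k-\hat u_{k-1}\|^2-\|v_k\|^2\big).$$
For large $k$, (2.2) gives $t_k\langle g_k,y_k\rangle+t_k(1+\kappa)\|g_k\|^2\ge0$. Also,
$$\langle m_k-m_{k+1},y_k\rangle=e_k-e_{k+1}+\langle m_k,v_k\rangle.$$
Using (2.8), and (2.3) if $W>0$, we get
$$S_k\ge e_{k+1}-e_k-o(1)V_k^2. \tag{2.9}$$

*Part 2: a weighted estimate.* Let $\tau\in(0,1)$ satisfy $\sum_k\tau^{2k}\|y_k\|^2<\infty$. For a large index $j$, put $j'=j+b+2$. Let $\tilde y_k=y_k$ for $k\ge j$ and $\tilde y_k=0$ otherwise, and set
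$$T_j=\sum_{k\ge j}\tau^{2k}\|y_k\|^2,\qquad X_j=\sum_{k\ge j}\tau^{2k}\|\tilde y_k-\tilde y_{k-1}\|^2.$$
The number $S_k$ is a fixed quadratic form in $y_k,\dots,y_{k-b-2}$. Let $\tilde S_k$ be the same form evaluated on $\tilde y$.

Consider $Y(\zeta)=\sum_k\tilde y_k\zeta^k$, with values in the complexification of $\mathcal H$. The sequences $\hat u$, $\hat g$ and $v$ formed from $\tilde y$ have generating functions $QY$, $-PY$ and $(1-\zeta)Y$. Parseval's identity and (2.6) give
$$\sum_{k\ge j}\tau^{2k}\tilde S_k=\frac1{2\pi}\int_0^{2\pi}\Phi(\tau e^{i\omega})\|Y(\tau e^{i\omega})\|^2\,d\omega\le-cX_j. \tag{2.10}$$
Parseval's identity also gives $(1-\tau)^2T_j\le X_j$.

In the following estimates, constants are independent of $j$ and $\tau$, and $o(1)$ refers to $j\to\infty$, uniformly in $\tau$. The terms of (2.10) with $k<j'$ contribute $O(T_j-T_{j'})$. For $k\ge j'$ we have $\tilde S_k=S_k$, and $\sum_{k\ge j'}\tau^{2k}V_k^2\le(b+2)X_j$. Moreover,
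$$\sum_{k\ge j'}\tau^{2k}(e_{k+1}-e_k)=-\tau^{2j'}e_{j'}+(1-\tau^2)\sum_{k\ge j'}\tau^{2k}e_{k+1}.$$
The first term on the right is $O(T_j-T_{j'})$. Since $|e_{k+1}|\le o(1)V_k\|y_k\|$, the second has modulus at most
$$o(1)(1-\tau^2)\sqrt{X_jT_j}\le o(1)X_j.$$
Thus (2.9) and (2.10) yield $cX_j\le O(T_j-T_{j'})+o(1)X_j$. It follows that there are $j_0$ and $C'>1$, independent of $\tau$, with
$$(1-\tau)^2T_j\le X_j\le C'(T_j-T_{j+b+2}),\qquad j\ge j_0. \tag{2.11}$$

*Part 3: square summability.* Since $0\in\Omega$, nonexpansiveness of the resolvent gives $\|w_k\|\le(1+\lambda_kL)\|u_k\|$. Hence $\|y_k\|=O(\|u_k\|)$, and $\{y_k\}$ grows at most exponentially. So the radius of convergence $\tau_*$ of $\sum_k\|y_k\|\tau^k$ is positive.

Suppose that $\tau_*<1$, and put $\gamma=1-(1-\tau_*)^2/C'\in(0,1)$. For every $\tau\in(0,\tau_*)$, (2.11) gives $T_{j+b+2}\le\gamma T_j$ for $j\ge j_0$. This implies $\tau_*\ge\tau\gamma^{-1/(2b+4)}$, which is impossible for $\tau$ close to $\tau_*$.

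Hence $\tau_*\ge1$. Letting $\tau\uparrow1$ in the second inequality of (2.11), with $j=j_0$, gives $\sum_k\|v_k\|^2<\infty$. Therefore $\sum_kV_k^2<\infty$ and $\sum_k\|g_k\|^2<\infty$.

*Part 4: convergence of the distance.* Since $D(0)=1$ and $D$ has no zero in $[0,1]$, we have $D(1)>0$. Put
$$x_k=\frac1{D(1)}\Big(y_{k-1}-\sum_{s=1}^b\theta_sy_{k-1-s}+m_k\Big).$$
Then $\|x_k-u_k\|=O(V_k)$, and (2.8) gives $x_{k+1}=x_k-t_kg_k/D(1)$. By (2.2),
$$\|x_{k+1}\|^2=\|x_k\|^2-\frac{2t_k}{D(1)}\langle g_k,u_k\rangle+O(V_k^2)\le\|x_k\|^2+O(V_k^2).$$
Lemma 1.1 shows that $\|x_k\|$ converges, and hence so does $\|u_k\|$. □

We now construct the inertial coefficients. For $b\ge4$, let $\varphi=\pi/b$ and
$$A_b(\zeta)=\begin{pmatrix}1&0\end{pmatrix}\begin{pmatrix}\cos\varphi&-\zeta\sin\varphi\\ \sin\varphi&\zeta\cos\varphi\end{pmatrix}^{b}\begin{pmatrix}1\\0\end{pmatrix}. \tag{2.12}$$
Such products of rotations and delays are familiar from lossless lattice filters. The polynomial $A_b$ is real and has degree at most $b-1$. It satisfies $A_b(1)=-1$ and $A_b(0)=\cos^b\varphi$. For $|\zeta|\le1$ the matrix has norm at most $1$, so $|A_b|\le1$. By the maximum principle, this inequality is strict in the open disc.

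Given $\beta\in(0,1]$, put $q=1/\ell=1/(1+\beta\mu(1+\mu))$, and define $\theta_1,\dots,\theta_b$ by
$$(1-\zeta)\Big(1-\sum_{s=1}^b\theta_s\zeta^s\Big)=1-\frac{\zeta(1+\zeta)}2\Big(q+(1-q)\frac{1-A_b(\zeta)}2\Big). \tag{2.13}$$
This is possible because the right-hand side has degree at most $b+1$, vanishes at $1$ and equals $1$ at $0$. The coefficients depend only on $b$, $\mu$ and $\beta$.

In the next two lemmas we use the notation
$$\xi=1-\zeta,\qquad\sigma=1-|\zeta|^2,\qquad\nu=\frac{\pi^2}{4b},$$
$$K=\frac{1-A_b}2,\qquad N=\frac{1+A_b}2,\qquad J=\operatorname{Re}(K\overline N)=\frac{1-|A_b|^2}4\ge0.$$

**Lemma 2.4.** *For $b\ge4$ and $|\zeta|\le1$, with absolute implied constants,*
$$|\xi K|=O(b^{-1})|N|,\qquad|\xi|^2J=\big(\nu\sigma+O(b^{-2})\big)|N|^2. \tag{2.14}$$

*Proof.* We first show that on the unit circle, except at $\zeta=1$, we have $N\ne0$ and
$$\xi K/N=O(\varphi),\qquad\xi^2K/N-\nu(1-\zeta^2)=O(\varphi^2). \tag{2.15}$$
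By conjugation, it suffices to take $\zeta=e^{2i\omega}$ with $0<\omega\le\pi/2$. Put $x=\omega/\varphi$, so that $|\xi|\le2\varphi x$. Define $\psi\in[\max\{\omega,\varphi\},\pi/2]$ by $\cos\psi=\cos\varphi\cos\omega$.

Let $U$ be $e^{-i\omega}$ times the square matrix in (2.12). It has determinant $1$ and trace $2\cos\psi$, so
$$U^b=\cos(b\psi)I+\frac{\sin b\psi}{\sin\psi}(U-\cos\psi\,I).$$
With $\chi=b(\psi-\omega)$ and $\chi'=b(\psi+\omega)$, this gives
$$A_b=(1-\alpha)e^{-i\chi}+\alpha e^{i\chi'},\qquad1-2\alpha=\frac{\cos\varphi\sin\omega}{\sin\psi}.$$
Since $1-(1-2\alpha)^2=\sin^2\varphi/\sin^2\psi$, we have $0\le\alpha\le1/2$ and $\alpha=O(x^{-2})$.

The function $t\mapsto\cos\sqrt t$ is convex on $[0,\pi^2]$, so
$$\cos\psi=\tfrac12\big(\cos(\omega+\varphi)+\cos(\omega-\varphi)\big)\ge\cos\sqrt{\omega^2+\varphi^2}.$$
Therefore
$$\pi\le b\psi\le\pi\sqrt{1+x^2},\qquad0\le\chi\le\frac{\pi}{1+x}.$$

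Suppose that $x\le1$. Then $b\psi$ and $\chi'/2$ both lie in $[\pi/2,3\pi/2]$, and hence
$$\operatorname{Re}(e^{i\chi/2}N)=(1-\alpha)\cos\frac\chi2+\alpha\cos\frac{\chi'}2\cos b\psi\ge\frac12\Big(1-\frac\chi\pi\Big)\ge\frac x4.$$
As $|K|\le1$ and $|\xi|\le2\varphi x\le2\varphi$, both estimates in (2.15) follow.

Suppose that $x\ge1$. Then $\chi\le\pi/2$, so $\operatorname{Re}N\ge1/4$. Also $K=i\chi/2+O(x^{-2})$, and thus
$$K/N=K+K^2/N=i\chi/2+O(x^{-2}).$$
By the mean value theorem, $(\psi-\omega)\sin\omega'=(1-\cos\varphi)\cos\omega$ for some $\omega'\in[\omega,\psi]$. Since $\psi-\omega\le\varphi$, we have $1/\sin\omega'=1/\sin\omega+O(\varphi/\omega^2)$. This yields $\chi/2=\nu\cot\omega+O(x^{-2})$. As $i\cot\omega=(1+\zeta)/\xi$, we obtain
$$K/N=\nu(1+\zeta)/\xi+O(x^{-2}),$$
which again gives (2.15).

The left-hand sides of (2.15) are rational functions. They have no pole in the open disc, where $|A_b|<1$, and none on the circle, where they are bounded. The maximum principle extends (2.15) to the closed disc. The first estimate in (2.14) follows directly. For the second, multiply the second estimate in (2.15) by $|N|^2\overline\xi/\xi$, take real parts, and use $\operatorname{Re}((1+\zeta)\overline\xi)=\sigma$. At $\zeta=1$, (2.14) is trivial. □

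**Lemma 2.5.** *There are $b_0\ge4$ and $C_0>0$, depending only on $q$, with the following property. For $b\ge b_0$ and the coefficients (2.13), the polynomial $D$ has no zero in $|\zeta|\le1$, and (2.6) holds for some $c>0$ with*
$$\kappa=\frac q{1-q}-\frac{C_0}b,\qquad W=\frac{3q^2}{8(1-q)\nu}.$$

*Proof.* Implied constants in this proof depend only on $q$. Put
$$p=1-q,\qquad f=\frac{\zeta(1+\zeta)}2,\qquad h=1-f=\frac32\xi-\frac12\xi^2,\qquad M=q+pK=K+qN.$$
Then $Q=fM$ and $P=pN+hM$. Each of $|f|,|K|,|N|,|M|$ is at most $1$, and $\operatorname{Re}h\ge0$.

Let $\sigma_f=1-|f|^2=2\operatorname{Re}h-|h|^2$. From $|f|\le\min\{|\zeta|,|1+\zeta|/2\}$ and $\sigma=2\operatorname{Re}\xi-|\xi|^2$, we get
$$\sigma_f\ge\max\{\sigma,|\xi|^2/4\},\qquad\operatorname{Re}h=\tfrac34\sigma+O(|\xi|^2),\qquad\sigma_f=\tfrac32\sigma+O(|\xi|^2). \tag{2.16}$$
Write
$$\Phi=\Phi_1+\gamma\Phi_2-\frac{C_0}b|P|^2,$$
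where
$$\Phi_1=\frac{|P|^2}p-\operatorname{Re}P,\qquad\Phi_2=\frac{|Q|^2-q^2}{2q},\qquad\gamma=\frac{3q|\xi|^2}{4p\nu}.$$
Expansion gives
$$\Phi_1=-pJ+\operatorname{Re}\big(hM(\overline N-\overline K)\big)+|hM|^2/p,$$
$$M(\overline N-\overline K)=q|N|^2-|K|^2+K\overline N-qN\overline K.$$
By (2.14), $|hKN|=O(b^{-1})|N|^2$. Hence
$$\Phi_1\le-pJ+q|N|^2\operatorname{Re}h+O\big(|\xi|^2+|N|^2/b\big). \tag{2.17}$$
Next, $|M|^2-q^2=2qpJ+(1-q^2)|K|^2\ge0$ and $|Q|^2-q^2=|f|^2(|M|^2-q^2)-q^2\sigma_f$. Hence
$$\Phi_2\le pJ+\frac{|K|^2}{2q}-\frac q2\sigma_f. \tag{2.18}$$
We split the disc using a number $\Lambda\ge1$.

*Case 1: $|\xi|^2\ge\Lambda/b$.* By (2.14), (2.16) and (2.17), with constants independent of $\Lambda$,
$$\Phi_1\le O(\sigma_f),\qquad J+|K|^2=O(\sigma_f/\Lambda),\qquad\gamma\ge\frac{3q\Lambda}{\pi^2p}.$$
Fix $\Lambda$, depending only on $q$, so large that $\Phi_2\le-q\sigma_f/4$ and $\Phi_1+\gamma\Phi_2\le-\sigma_f$. Then $\Phi\le-|\xi|^2/4$ for every $C_0>0$. Also $|Q|<q$, so $D(\zeta)\ne0$.

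*Case 2: $|\xi|^2\le\Lambda/b$.* Here $\gamma=O(1)$, and
$$|\xi|\le|\xi K|+|\xi N|=O(b^{-1/2})|N|. \tag{2.19}$$
Put $E=|N|^2/b$. By (2.14) and (2.19),
$$|\xi|^2=O(E),\qquad\gamma|K|^2=O(E),\qquad\tfrac34q\sigma|N|^2=\gamma pJ+O(E).$$
Insert these estimates and (2.16) into (2.17) and (2.18). Since $\sigma\ge\sigma|N|^2$, we obtain
$$
\begin{aligned}
\Phi_1+\gamma\Phi_2&\le(1-\gamma)\big(\tfrac34q\sigma|N|^2-pJ\big)+O(E)\\
&=-(1-\gamma)^2pJ+O(E)\le O(E).
\end{aligned}
$$
By (2.19), there is $b_0$ such that $|P|\ge p|N|-|h|\ge p|N|/2$ for $b\ge b_0$. A sufficiently large $C_0$ therefore gives $\Phi\le-E$, and (2.6) follows from $|\xi|^2=O(E)$.

Finally, (2.19) and $|P|\ge p|N|/2$ bound $|D|=|P|/|\xi|$ away from zero in this region. By continuity, the bound also holds at $\zeta=1$. □

To state the main theorem, we define, whenever $D(1)=1-\sum_s\theta_s>0$,
$$\Gamma=1-\frac1{2D(1)}+\frac1{D(1)^2}\sum_{s=1}^bs\theta_s.$$
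If $b=1$, or if all $\theta_s\ge0$, then $\sum_ss\theta_s\ge1-D(1)$. In these cases,
$$\Gamma\ge1-\frac3{2D(1)}+\frac1{D(1)^2}>0. \tag{2.20}$$

**Theorem 2.6.** *For each $\mu\in(0,1)$ and $\beta\in(0,1]$ there is a constant $C=C(\mu,\beta)\ge4$ for which the following holds. Let $\rho\ge0$ and $\Omega_\rho\ne\emptyset$. Run Algorithm 2.1 with $\theta_{s,k}\to\theta_s$ for $1\le s\le b$, and assume one of the following.*

(A) *The extended rule is used, $\beta_k=\beta$, $b>C$, the limits $\theta_s$ are given by (2.13), and*
$$\rho\le\Big(1-\frac Cb\Big)\min\Big\{\frac1L,\frac{\lambda_1}\mu\Big\}.$$

(B) *Either rule is used, the limits satisfy $\theta_s\ge0$ and $\sum_s\theta_s<1$, $\liminf_k\beta_k>0$, and*
$$\Gamma\limsup_{k\to\infty}\beta_k<\frac1{1+\mu}-\frac\rho{\lambda_*}. \tag{2.21}$$

*Then the following statements hold.*

(i) *For every $z\in\Omega_\rho$, the limit $\lim_k\|u_k-z\|$ exists. Moreover,*
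$$\sum_{k=1}^\infty\Big(\|u_k-w_k\|^2+\operatorname{dist}\big(0,(\mathcal F+\mathcal G)w_k\big)^2\Big)<\infty.$$

(ii) *If $\mathcal F+\mathcal G$ is $\rho$-cohypomonotone, then $\{u_k\}$ converges weakly to a solution of (1.1). The same conclusion holds whenever $\Omega_\rho=\Omega$ and $\mathcal F+\mathcal G$ is demiclosed at zero.*

*Proof.* (i) We verify the hypotheses of Lemma 2.3.

In case (A), take $C=1+\max\{b_0,\beta\mu C_0\}$, with $b_0$ and $C_0$ from Lemma 2.5. By Lemma 2.1, $\rho/\lambda\le(1-C/b)/\mu$. Since $q/(1-q)=1/(\beta\mu(1+\mu))$,
$$\lim_k\kappa_k\le\frac1\beta\Big(\frac{1-C/b}\mu-\frac1{1+\mu}\Big)=\frac q{1-q}-\frac C{\beta\mu b}<\frac q{1-q}-\frac{C_0}b.$$
Lemma 2.5 supplies the remaining hypotheses.

In case (B), (2.20) and (2.21) show that $\{\beta_k\}$ is bounded and $\limsup\kappa_k<-\Gamma$. Choose $\kappa$ strictly between $\limsup\kappa_k$ and $-\Gamma$, and take $W=0$. The polynomial $D$ has no zero in the closed disc, and $1/D=\sum_{n\ge0}h_n\zeta^n$ with
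$$h_n\ge0,\qquad\sum_nh_n=\frac1{D(1)},\qquad\sum_nnh_n=\frac{\sum_ss\theta_s}{D(1)^2}.$$
For $|\zeta|\le1$ and $\zeta\ne1$, it follows that
$$\operatorname{Re}\frac1P=\operatorname{Re}\Big(\frac1{D(1)(1-\zeta)}-\sum_nh_n\frac{1-\zeta^n}{1-\zeta}\Big)\ge\frac1{2D(1)}-\sum_nnh_n=1-\Gamma.$$
Hence $\Phi\le(\kappa+\Gamma)|D|^2|1-\zeta|^2$, which gives (2.6).

In both cases, Lemma 2.3 shows that $\lim_k\|u_k-z\|$ exists and $\sum_k\|r_k\|^2<\infty$. Statement (i) now follows from (2.1) and Lemma 2.1.

(ii) Suppose that $\Omega_\rho=\Omega$ and that $\mathcal F+\mathcal G$ is demiclosed at zero. We have $u_k-w_k\to0$ and $r_k/\lambda_k\to0$. By (2.1), every weak sequential cluster point of $\{u_k\}$ lies in $\Omega$. Lemma 1.2 gives weak convergence.

Each of (A) and (B) implies $\rho L<1$. By Lemma 1.4, the cohypomonotone case is therefore included. □

**Remark 2.7.** The choice $\lambda_1=\mu\|x-x'\|/\|\mathcal Fx-\mathcal Fx'\|$, for any $x,x'$ with $\mathcal Fx\ne\mathcal Fx'$, ensures $\lambda_1\ge\mu/L$. Case (A) then applies to every $\rho L<1$ once $b>C/(1-\rho L)$. Neither $\rho$ nor $L$ appears in the iteration, although the choice of $b$ requires a lower bound on $1-\rho L$.

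**Remark 2.8.** If $\theta_{s,k}\to0$ and $\rho=0$, then $\Gamma=1/2$, and (2.21) becomes $\limsup\beta_k<2/(1+\mu)$. Thus case (B) contains the boundedness and weak convergence assertions of [11, Theorem 2.2], with the same stepsize rule. The coefficients may now change sign and tend to zero arbitrarily slowly, and only the sum $\mathcal F+\mathcal G$ has to be monotone. For $b=1$ and $\rho=0$, (2.21) reduces to condition (1.2) of [4].

## 3. Sharpness on planar problems

In this section we apply Algorithm 2.1 to linear problems in $\mathbb R^2$. The parameters are constant:
$$\lambda_k=\mu/L,\qquad\beta_k=\beta>0,\qquad\theta_{s,k}=\theta_s\in\mathbb R. \tag{3.1}$$

**Theorem 3.1.** *Let $L>0$, $\rho\ge0$, $b\ge1$ and $\mu\in(0,1)$, and fix any parameters (3.1). Suppose that one of the following holds:*

(i) $\rho L\ge1-\dfrac1{100(b+1)}$;

(ii) $\sum_s\theta_s\ge1$, *or else* $\sum_s\theta_s<1$ *and* $\beta\Gamma>\dfrac1{1+\mu}-\dfrac{\rho L}\mu$;

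(iii) $\rho L\ge1/2$, *and either $b=1$ or all $\theta_s\ge0$.*

*Then there are linear operators $\mathcal F,\mathcal G$ on $\mathbb R^2$ such that $\mathcal F$ is $L$-Lipschitz continuous, $\mathcal G$ is maximal monotone, $\mathcal F+\mathcal G$ is $\rho$-cohypomonotone and $\Omega=\{0\}$, while $\|u_k\|\to\infty$ for suitable starting points.*

*Proof.* By scaling, assume $L=1$, and identify $\mathbb R^2$ with $\mathbb C$. Let
$$\Sigma=\{\eta\in\mathbb C\setminus\{0\}:\ \operatorname{Re}\eta\le\rho,\ \operatorname{Re}\eta\le|\eta|^2\}.$$
For $\eta\in\Sigma$, take $\mathcal Fu=-u$ and $\mathcal Gu=(1-1/\eta)u$. The second inequality defining $\Sigma$ makes $\mathcal G$ maximal monotone. The first makes $\mathcal F+\mathcal G=-I/\eta$ a $\rho$-cohypomonotone operator, whose only zero is $0$.

Put $\eta_0=\mu/(1+\mu)\in(0,1/2)$ and $\eta_1=\eta_0-\mu\beta$. Note that $\eta_0\notin\Sigma$. Steps 1 and 2 give
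$$y_k=\frac{\eta-\eta_1}{\eta-\eta_0}\,u_k.$$
With $P$ and $Q$ as in (2.5), define
$$E(\zeta)=\eta_1+\frac{\mu\beta}{P(\zeta)},\qquad\text{so that }E(0)=\eta_0.$$
Suppose that $\eta=E(\zeta)\in\Sigma$ for some $|\zeta|<1$. Then $\zeta\ne0$, $Q(\zeta)\ne0$, and the relation above becomes $u_k=Q(\zeta)y_k$. Hence $y_k=\zeta^{-k}$ and $u_k=Q(\zeta)\zeta^{-k}$ form a run of the algorithm with $|u_k|\to\infty$.

It remains to derive a contradiction from the assumption that $E$ omits $\Sigma$ on the open disc. Under this assumption $E$ has no pole there, because $\Sigma$ contains all negative numbers. So $P>0$ on $[0,1)$, and $E(\zeta)\to+\infty$ as $\zeta\uparrow1$.

(i) Decreasing $\rho$ shrinks $\Sigma$, so we may assume $\rho=1-h^2$, where $h=(100(b+1))^{-1/2}$. Choose $\zeta_0\in(0,1)$ with $E(\zeta_0)=\rho$.

The two rays $\{\rho+iy:|y|\ge h\}$ lie in $\Sigma$. The map $\vartheta\mapsto\rho+2h\vartheta/(1-\vartheta^2)$ sends the unit disc conformally onto their complement. Therefore
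$$E=\rho+\frac{2h\vartheta}{1-\vartheta^2}$$
for a holomorphic self-map $\vartheta$ of the disc with $\vartheta(\zeta_0)=0$.

Let $t\in(0,1)$ solve $1-t^2=16ht$. By the Schwarz lemma, $|E-\rho|\le1/8$ on
$$\Delta=\{\zeta:|\zeta-\zeta_0|\le t|1-\zeta_0\zeta|\}.$$
Since $\rho-\eta_1>\rho-\eta_0>3/8$, we have $0\notin\Delta$, that is, $\zeta_0>t$. The same inequalities show that
$$R=\frac{E-\rho}{E-\eta_1}=1-\frac{\rho-\eta_1}{\mu\beta}P$$
satisfies $|R|\le1/2$ on $\Delta$. This is a polynomial of degree at most $b+1$, and $R(1)=1$.

The set $\Delta$ is a Euclidean disc of radius $t(1-\zeta_0^2)/(1-t^2\zeta_0^2)$. Its distance from $1$ is $(1-\zeta_0)(1-t)/(1+t\zeta_0)$. The ratio of this distance to the radius is
$$\frac{(1-t)(1-t\zeta_0)}{t(1+\zeta_0)}\le\frac{(1-t)^2}t=\frac{256h^2t}{(1+t)^2}\le64h^2.$$
Lemma 1.3 now gives the contradiction
$$1\le\tfrac12(1+64h^2)^{b+1}\le\tfrac12e^{0.64}<1.$$

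(ii) Positivity of $P$ on $[0,1)$ excludes $D(1)<0$. If $D(1)=0$, then $P(\zeta)\sim c(1-\zeta)^m$ as $\zeta\to1$, with $c>0$ and $m\ge2$. The points $\zeta=1-\varepsilon e^{3\pi i/(4m)}$ lie in the open disc for small $\varepsilon>0$. Along them $\operatorname{Re}E\to-\infty$, so $E$ meets $\Sigma$.

If $D(1)>0$, then
$$\frac1{P(\zeta)}=\frac1{D(1)(1-\zeta)}-\frac{\sum_ss\theta_s}{D(1)^2}+o(1)\qquad(\zeta\to1).$$
As $\zeta\to1$ along the unit circle, we get $|E|\to\infty$ and $\operatorname{Re}E\to\eta_0-\mu\beta\Gamma<\rho$. So $E$ takes a value in the interior of $\Sigma$ at a point of the circle. By continuity it also does so in the open disc, a contradiction.

(iii) Here $\rho/\mu>1/(1+\mu)$. In view of (2.20), condition (ii) holds. □

Part (ii) shows that, for the parameters (3.1), condition (2.21) is exact on the class of $\rho$-cohypomonotone problems, apart from the case of equality. Combining part (i) with Theorem 2.6(A) gives the following.

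**Corollary 3.2.** *Fix $\mu\in(0,1)$ and $\beta\in(0,1]$. Call a value of $\rho L$ admissible for $b$ if there are $\theta_1,\dots,\theta_b$ such that Algorithm 2.1, with the parameters (3.1), converges weakly to a solution of every solvable $\rho$-cohypomonotone problem (1.1), from all starting points. Let $\rho_b^*$ be the supremum of the admissible values. Then, for $b>C(\mu,\beta)$,*
$$\frac1{100(b+1)}\le1-\rho_b^*\le\frac{C(\mu,\beta)}b.$$

## 4. Conclusion

We have extended the weak convergence theorem for the multi-inertial FBF method to cohypomonotone inclusions and to convergent, non-summable inertial coefficients. For constant parameters, the results quantify the benefit of additional inertial terms. One term, or any number of nonnegative terms, cannot cover $\rho L=1/2$. With signed coefficients every $\rho L<1$ is covered, and for fixed $\mu\in(0,1)$ and $\beta\in(0,1]$ the number of terms needed has exact order $(1-\rho L)^{-1}$ as $\rho L\uparrow1$. We have not computed a numerical value of $C(\mu,\beta)$, and we leave open the exact threshold for each fixed $b$.
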